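\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ic}{\mathbin{\square}}

\begin{document}

\title{On the infimum convolution inequality\\ up to a small loss of volume radius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We prove that for $0<\varepsilon<1$ every convex body $K\subset\R^n$ contains a convex body $T$ with $|T|^{1/n}\geq(1-\varepsilon)|K|^{1/n}$ whose uniform measure satisfies the infimum convolution inequality (IC) of Lata{\l}a and Wojtaszczyk with constant $C/\varepsilon$, where $C$ is universal. Similarly, for $0<\varepsilon\leq1/2$ every log-concave probability density can be multiplied by a log-concave function bounded by $e^{C\varepsilon n}$ so that the result is a probability density satisfying IC with constant $2+2/\varepsilon$. No symmetry or product structure is assumed. The main tool is a criterion for Maurey's property $(\tau)$ in which the convexity of the potential is measured only on average. We do not settle the IC conjecture for the unperturbed measure.
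\end{abstract}

\textbf{Keywords} infimum convolution inequalities, property $(\tau)$, log-concave measures, convex bodies, moment measures

\section{Introduction}

Property $(\tau)$ of B. Maurey \cite{Mau} expresses the concentration of a probability measure through a cost function (see Definition \ref{d:tau}). R. Lata{\l}a and J.O. Wojtaszczyk \cite{LW} observed that a convex cost can never exceed the Cram\'er transform of the symmetrized measure. They conjectured that for symmetric log-concave measures this bound is attained up to a universal dilation $\beta$, a property denoted by $\IC(\beta)$. They proved the conjecture for product measures and for the balls of $\ell_p^n$. M. Ma{\l}ogrosz \cite{Mal} improved the constants for products. He showed that Gaussian measures satisfy $\IC(1)$, and that exponential distributions satisfy $\IC(2)$ but fail $\IC(1)$.

The conjecture is stronger than the Kannan--Lov\'asz--Simonovits (KLS) conjecture, which was proved in 2026 \cite{BKL,SZ,BK}; a proof by moment measures is presented in \cite{Mil26}. For recent work on another of its consequences, the comparison of weak and strong moments, see \cite{Zh}. To our knowledge the conjecture itself is open. The arguments of \cite{LW,Mal} start from dimension one and use tensorization and explicit transport maps, so they do not apply to a body without special structure.

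In this paper we find, inside an \emph{arbitrary} convex body, a convex body of almost the same volume radius which satisfies IC with a dimension-free constant. Precisely, every convex body $K\subset\R^n$ contains a convex body $T$ such that
\[
|T|\geq(1-\varepsilon)^n|K|\quad\text{and the uniform measure on $T$ satisfies }\IC(C/\varepsilon)
\]
(Theorem \ref{t:body}). This is deduced from a statement for measures: for $0<\varepsilon\leq1/2$, every log-concave measure has a log-concave perturbation with relative density at most $e^{C\varepsilon n}$ which satisfies $\IC(2+2/\varepsilon)$ (Theorem \ref{t:measure}). Both results are in the spirit of Klartag's perturbation theorem for the slicing problem \cite{Kl}. We stress that closeness is measured here by volume and not by the Banach--Mazur distance, that the cost is the optimal cost of the perturbed measure, and that the constants blow up as $\varepsilon\to0$.

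Multiplying by a Gaussian factor yields a quadratic cost, but this is far from enough. For a measure supported in a cube, for instance, the optimal cost is infinite outside a multiple of the cube. The perturbation has to produce the Cram\'er transform of the perturbed measure, in all directions and at all scales. We achieve this in two steps.

First we prove property $(\tau)$ for every log-concave measure, with a cost determined by the \emph{average} convexity of its potential (Theorem \ref{t:average}). The proof uses the fact that $\rho_0\otimes\rho_1$ and $\rho_1\otimes\rho_0$ give the same law to the sum of the two coordinates. Hence one can be transported to the other so that the coordinates move with opposite velocities. The velocity of each coordinate is then controlled by the convexity of the potential at the other one, which is nearly independent of it. Second, we maximize a weighted Blaschke--Santal\'o functional. The maximizer defines a moment measure, and for this measure the averaged cost dominates a dilate of the Cram\'er transform. The KLS theorem is not used.

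Theorem \ref{t:average} has two kinds of predecessors. For uniformly convex potentials, property $(\tau)$ and transport inequalities go back to \cite{Mau,BL}; see \cite{CE} for costs depending on the position. For the spectral gap, Veysseire \cite{Vey} showed that the infimum of the curvature may be replaced by its harmonic mean. Conditioning independent copies on their sum is a familiar device in the study of maximal correlation and of entropy \cite{DKS,BBN}, and our use of the Hamilton--Jacobi equation follows \cite{BGL}. The variational problem is a deformation of the one in \cite{BB,CK}; maximizers of weighted Blaschke--Santal\'o functionals are also studied in \cite{CKLR}. The radial passage from measures to bodies is related to the one in \cite{KoM}.

\subsection{Notation}

The letters $c,C,C_1,\dots$ stand for positive universal constants, and $c,C$ may change from line to line. By a log-concave measure we mean a probability measure on $\R^n$ with density $e^{-V}$, where $V\colon\R^n\to(-\infty,\infty]$ is convex and lower semicontinuous. We also write
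\begin{itemize}
\item $|K|$ for the volume of a convex body $K$, $\lambda_K$ for the uniform probability measure on $K$, and $\|\cdot\|_K$ for its gauge;
\item $F_{\#}\mu$ for the image of $\mu$ under a map $F$;
\item $\ov{\mu}$ for the law of the difference of two independent vectors with law $\mu$;
\item $f^*(x)=\sup_y\{\ip xy-f(y)\}$ and $\Lambda_\mu(\theta)=\ln\int e^{\ip\theta x}d\mu(x)$;
\item $Z_p(\mu)$ for the convex body with support function $\theta\mapsto(\int|\ip\theta x|^pd\mu(x))^{1/p}$;
\item $H(\rho|\mu)=\int\ln\frac{d\rho}{d\mu}\,d\rho$ for the relative entropy, and $h(\xi)$ for the differential entropy of a random vector $\xi$;
\item $\nu$ for the measure on $\R$ with density $\frac12e^{-|x|}$.
\end{itemize}

\section{Preliminaries}

\subsection{Property $(\tau)$ and the infimum convolution inequality}

\begin{defi}[Property $(\tau)$ and IC]\label{d:tau}
Let $W\colon\R^n\to[0,\infty]$ and $(f\ic W)(y)=\inf_x\{f(x)+W(y-x)\}$. The pair $(\mu,W)$ has property $(\tau)$ if
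\[
\int e^{f\ic W}d\mu\int e^{-f}d\mu\leq1
\]
for all bounded Borel functions $f$. The measure $\mu$ satisfies $\IC(\beta)$ if this holds with $W=\Lambda^*_{\ov\mu}(\cdot/\beta)$.
\end{defi}

Property $(\tau)$ is preserved when $\mu$ is translated or $W$ is decreased. Applied to $f=t\mathbf 1_{\R^n\setminus A}$, it gives
\begin{equation}\label{e:twosets}
W\geq t\ \text{ on }B-A\quad\Longrightarrow\quad\mu(A)\mu(B)\leq e^{-t}.
\end{equation}
We will need one result in dimension one, taken from \cite[Theorem 2]{Mal}. The smaller cost found in \cite{Mau} would also suffice.

\begin{prop}\label{p:exp}
The pair $(\nu,w)$ has property $(\tau)$, where $w(t)=\Lambda^*_{\ov\nu}(t/2)\geq c\min\{t^2,|t|\}$.
\end{prop}

\subsection{Entropy}

We use the entropy inequality $\int G\,d\rho\leq H(\rho|\mu)+\ln\int e^Gd\mu$, valid for $G$ bounded below, and the following two forms of McCann's displacement convexity \cite{McC}. For general convex costs see \cite{Ag,CGH}.

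\begin{prop}\label{p:disp}
Consider two probability measures on $\R^d$ with compact supports and bounded densities. Let $(\xi_0,\xi_1)$ be either
\begin{enumerate}
\item their Knothe coupling, or
\item the coupling minimizing $\E\,\chi(\xi_0-\xi_1)$, where $\chi$ is smooth and even and its Hessian lies between two positive multiples of the identity.
\end{enumerate}
Then for $r\in[0,1]$ the vector $\xi_r=(1-r)\xi_0+r\xi_1$ has a density, and $h(\xi_r)\geq(1-r)h(\xi_0)+rh(\xi_1)$.
\end{prop}

Let us recall why. In the Knothe coupling one takes independent uniform variables $u_1,\dots,u_d$, and the $k$-th coordinate of each vector is its conditional quantile at $u_k$, given the previous coordinates. The chain rule for entropy gives $h(\xi_r)=\sum_k\E\ln\partial_{u_k}\xi_{r,k}$, which is concave in $r$. In the second case $\xi_1=F(\xi_0)$, the differential of $F$ has almost everywhere nonnegative real eigenvalues $a_i$, and the interpolating maps are essentially injective. Thus $h(\xi_r)=h(\xi_0)+\E\sum_i\ln(1-r+ra_i)$, which is again concave.

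Note that if the first $k$ coordinates have the same joint law under both measures, then they coincide almost surely in the Knothe coupling.

\subsection{Log-concave functions and measures}

For a function $\varphi\colon\R^n\to(-\infty,\infty]$ we put
\[
S(\varphi)=\inf_{a\in\R^n}\ln\int e^{\ip az-\varphi^*(z)}dz .
\]
The next Proposition combines the functional Santal\'o inequality \cite{AKM} with its reverse form \cite{KM,FM}.

\begin{prop}\label{p:santalo}
If $\varphi$ is convex and lower semicontinuous and $0<\int e^{-\varphi}dx<\infty$, then
\[
\Big|S(\varphi)+\ln\int e^{-\varphi}dx\Big|\leq Cn .
\]
\end{prop}

The remaining facts are needed only for convex bodies.

\begin{prop}\label{p:facts}
Let $X$ be a random vector with log-concave law $\mu=e^{-V}dx$ on $\R^n$.
\begin{enumerate}
\item \emph{(\cite{LW})} If $\mu$ is symmetric and $2\leq p\leq q$, then
\[
Z_p(\mu)\subset Z_q(\mu)\subset C\tfrac qpZ_p(\mu),\qquad cZ_p(\mu)\subset\{\Lambda_\mu^*\leq p\}\subset CZ_p(\mu).
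\]
\item \emph{(\cite{LN})} For $2\leq q\leq n$ one has $(\E\|X\|_{Z_q(\mu)}^q)^{1/q}\leq C\sqrt{n/q}$.
\item \emph{(\cite{FMW})} For $1\leq q\leq n$ one has $\PP(|V(X)-\E V(X)|>C\sqrt{nq})\leq e^{-q}$.
\item \emph{(Gr\"unbaum, see \cite{BGVV})} If $\E X=0$, then $\PP(\ip\theta X\leq0)\geq1/e$ for every $\theta$.
\item \emph{(Ball \cite{Ball}, see also \cite{BGVV})} If the origin is interior to the support of $\mu$, then the function $x\mapsto(\int_0^\infty e^{-V(rx)}r^{n-1}dr)^{-1/n}$ is the gauge of a convex body.
\item \emph{(E. Milman \cite{Mil09})} Let $\mathcal E$ be a centered ellipsoid. Suppose that $\mu(A+p\mathcal E)\geq1-e^{-p}$ for all $p\geq2$ and all compact $A$ with $\mu(A)\geq1/2$. Then $\mu$ satisfies Cheeger's inequality, which in integrated form says that for compact $A$ and $t>0$
\[
\mu(A)=\nu(-\infty,x]\quad\Longrightarrow\quad\mu(A+Ct\mathcal E)\geq\nu(-\infty,x+t].
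\]
\end{enumerate}
\end{prop}

\section{Results}

\subsection{Property $(\tau)$ from convexity on average}

For a convex function $U$ and a point $x$ at which it is differentiable we define
\[
A_U(x,\theta)=\frac{U^*(\nabla U(x)+2\theta)+U^*(\nabla U(x)-2\theta)}{2}-U^*(\nabla U(x))\in[0,\infty].
\]
This is an even convex function of $\theta$ which vanishes at $0$. It is small when $U$ is strongly convex at $x$.

\begin{theo}\label{t:average}
Let $\mu$ be a probability measure with density $e^{-V_0-U}$, where $V_0,U\colon\R^n\to(-\infty,\infty]$ are convex. Put
\[
L(\theta)=\ln\int e^{A_U(x,\theta)}d\mu(x)\in[0,\infty].
\]
Then the pair $(\mu,L^*)$ has property $(\tau)$.
\end{theo}

The proof rests on two lemmas. Let $\Omega$ be the interior of the support of $\mu$. For $x_0,x_1\in\Omega$ and $x_r=(1-r)x_0+rx_1$ we denote the convexity defect of $U$ along this segment by
\[
d_x(r)=(1-r)U(x_0)+rU(x_1)-U(x_r).
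\]

\begin{lem}\label{l:segment}
Let $u(r)=U(x_r)$ and $b_x(r)=\frac12(u(0)+u(1))-u(r)-(\frac12-r)u'(r)$. Then $\int_0^1b_x\,dr=2\int_0^1d_x\,dr$. Moreover, if $U$ is differentiable at $x_r$, then for every $\theta$
\[
|\ip\theta{x_1-x_0}|\leq b_x(r)+A_U(x_r,\theta).
\]
\end{lem}

\begin{proof}
The function $u$ is Lipschitz, and integration by parts gives
\[
-\int_0^1\Big(\frac12-r\Big)u'(r)\,dr=\frac{u(0)+u(1)}2-\int_0^1u\,dr=\int_0^1d_x\,dr .
\]
This proves the identity. For $z=\nabla U(x_r)$ we have
\begin{align*}
\ip{z+2\theta}{x_1}&\leq u(1)+U^*(z+2\theta),\\
\ip{z-2\theta}{x_0}&\leq u(0)+U^*(z-2\theta),\\
-2\ip z{x_r}&=-2u(r)-2U^*(z).
\end{align*}
We add these three lines and use $\ip z{x_0+x_1-2x_r}=(1-2r)u'(r)$. This gives the bound without the absolute value, and it remains to note that $A_U$ is even in $\theta$.
\end{proof}

\begin{lem}\label{l:swap}
Let $\rho_0,\rho_1$ be probability measures with bounded densities, supported in a compact convex subset of $\Omega$. There exist bounded random vectors $X_0,Y_0,v$ such that the laws $\pi_r$ of
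\[
(X_r,Y_r)=(X_0+rv,\,Y_0-rv),\qquad r\in[0,1],
\]
are absolutely continuous, $\pi_0=\rho_0\otimes\rho_1$, $\pi_1=\rho_1\otimes\rho_0$, and
\begin{equation}\label{e:swap}
H(\pi_r|\mu\otimes\mu)+\E d_X(r)+\E d_Y(r)\leq H(\rho_0|\mu)+H(\rho_1|\mu).
\end{equation}
\end{lem}

\begin{proof}
On $\R^{2n}$ use the volume preserving coordinates $(x+y,x)$, in this order. Let $(X_0,Y_0)$, $(X_1,Y_1)$ be the Knothe coupling of $\rho_0\otimes\rho_1$ and $\rho_1\otimes\rho_0$ in these coordinates. Under both measures $x+y$ has law $\rho_0*\rho_1$. Hence $X_0+Y_0=X_1+Y_1$, and we put $v=X_1-X_0=Y_0-Y_1$. With $V=V_0+U$ we have
\[
H(\pi_r|\mu\otimes\mu)=-h(X_r,Y_r)+\E V(X_r)+\E V(Y_r).
\]
By Proposition \ref{p:disp} and the convexity of $V_0$, the left side of \eqref{e:swap} is at most
\[
(1-r)H(\pi_0|\mu\otimes\mu)+rH(\pi_1|\mu\otimes\mu).
\]
Each of these two entropies equals $H(\rho_0|\mu)+H(\rho_1|\mu)$.
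\end{proof}

\begin{proof}[Proof of Theorem \ref{t:average}]
By H\"older's inequality $L$ is convex, and $L(0)=0$. Choose points $\theta_0=0,\theta_1,\theta_2,\dots$ at which $L$ is finite, so that the pairs $(\theta_j,L(\theta_j))$ are dense in the finite part of the graph of $L$. Then
\[
W_k(y)=\max_{j\leq k}\{\ip{\theta_j}y-L(\theta_j)\}
\]
is nonnegative and increases to $L^*(y)$. Fix $k$ and a bounded continuous function $f$, and define on $\R\times\R^n$
\[
Q(r,y)=\inf_x\Big\{f(x)+\max_{j\leq k}\big(\ip{\theta_j}{y-x}-rL(\theta_j)\big)\Big\}.
\]
We have $Q(0,\cdot)\leq f$, $Q(1,\cdot)=f\ic W_k$, and
\[
Q(r+s,y+y')-Q(r,y)\leq\max_{j\leq k}\big(\ip{\theta_j}{y'}-sL(\theta_j)\big)
\]
for all $s$ and $y'$. So $Q$ is Lipschitz, and its gradient, where it exists, lies in the convex hull of the points $(-L(\theta_j),\theta_j)$, $j\leq k$. Since $L$ is convex, $L(\nabla_yQ)$ is bounded and
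\begin{equation}\label{e:hj}
\partial_rQ+L(\nabla_yQ)\leq0 .
\end{equation}

Take $\rho_0,\rho_1$ and $(X_r,Y_r)$ as in Lemma \ref{l:swap}, and put
\[
\Gamma=\int f\ic W_k\,d\rho_1-\int f\,d\rho_0 .
\]
The law of $X_r$ is absolutely continuous. Therefore, for almost every $r$, the function $Q$ is almost surely differentiable at $(r,X_r)$. Write $\vartheta_r=\nabla_yQ(r,\cdot)$. We integrate \eqref{e:hj} along $X_r$ and then apply Lemma \ref{l:segment} to the \emph{other} segment $Y_r$:
\begin{align*}
\Gamma&\leq\E\big[Q(1,X_1)-Q(0,X_0)\big]\leq\int_0^1\E\big[\ip{\vartheta_r(X_r)}v-L(\vartheta_r(X_r))\big]dr\\
&\leq\int_0^1\E\big[b_Y(r)+A_U(Y_r,\vartheta_r(X_r))-L(\vartheta_r(X_r))\big]dr .
\end{align*}
The function $G_r(x,y)=A_U(y,\vartheta_r(x))-L(\vartheta_r(x))$ is bounded below. By the definition of $L$, it satisfies $\int e^{G_r(x,y)}d\mu(y)=1$ for almost every $x$. The entropy inequality gives $\E G_r(X_r,Y_r)\leq H(\pi_r|\mu\otimes\mu)$, and so
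\[
\Gamma\leq\int_0^1\big[2\E d_Y(r)+H(\pi_r|\mu\otimes\mu)\big]dr .
\]
The path $s\mapsto Y_{1-s}$ also leads from $\rho_0$ to $\rho_1$ with velocity $v$. The same argument for this path gives the same bound with $d_X$ in place of $d_Y$. Averaging the two bounds and using \eqref{e:swap}, we obtain
\[
\Gamma\leq H(\rho_0|\mu)+H(\rho_1|\mu).
\]

Since $f$ was arbitrary, Kantorovich duality provides a coupling $\Pi_k$ of $\rho_0$ and $\rho_1$ with $\int W_k(y-x)\,d\Pi_k\leq H(\rho_0|\mu)+H(\rho_1|\mu)$. The functions $W_k$ are continuous and increase to $L^*$, so any weak limit point $\Pi$ of $(\Pi_k)$ satisfies
\begin{equation}\label{e:transport}
\int L^*(y-x)\,d\Pi(x,y)\leq H(\rho_0|\mu)+H(\rho_1|\mu).
\end{equation}

Finally, let $f$ be bounded and Borel and let $g=f\ic L^*$, so that $\inf f\leq g\leq f$. For a convex body $B\subset\Omega$, let $\rho_0$ and $\rho_1$ be proportional to $\mathbf 1_Be^{-f}\mu$ and $\mathbf 1_Be^g\mu$. The left side of \eqref{e:transport} is at least $\int g\,d\rho_1-\int f\,d\rho_0$, while the right side equals
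\[
\int g\,d\rho_1-\int f\,d\rho_0-\ln\Big(\int_Be^gd\mu\int_Be^{-f}d\mu\Big).
\]
Letting $B$ increase to $\Omega$, we get property $(\tau)$.
\end{proof}

\begin{rem}
For the standard Gaussian measure and $U(x)=|x|^2/2$ the Theorem gives the cost $|x|^2/8$, which is half of the optimal one. For $\nu$ and $U(x)=|x|$ it gives nothing, since $L$ is infinite away from $0$. Some strict convexity is thus needed, and it will be supplied by the perturbation.
\end{rem}

\subsection{IC for perturbations of log-concave distributions}

\begin{theo}\label{t:measure}
Let $\mu$ be a log-concave measure on $\R^n$ and let $0<\varepsilon\leq1/2$. There exists a log-concave function $g\colon\R^n\to[0,e^{C\varepsilon n}]$ such that $g\mu$ is a probability measure satisfying $\IC(2+2/\varepsilon)$. If $\mu$ is symmetric, then $g$ can be chosen even.
\end{theo}

For a convex function $\psi\colon\R^n\to\R$ with $\int e^{-\psi}dz<\infty$, let $m_\psi$ be the probability measure with density proportional to $e^{-\psi}$. The measure $(\nabla\psi)_{\#}m_\psi$ is called the moment measure of $\psi$, see \cite{CK}. Theorem \ref{t:measure} will follow from two Propositions. The first describes a class of moment measures which satisfy IC, and the second finds a member of this class near any compactly supported log-concave measure.

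\begin{prop}\label{p:moment}
Suppose that the moment measure $\mu$ of $\psi$ has density $e^{-V_0-\varepsilon\psi^*}$, where $\varepsilon>0$ and $V_0$ is convex. Then $\mu$ satisfies $\IC(2+2/\varepsilon)$.
\end{prop}

\begin{proof}
We apply Theorem \ref{t:average} with $U=\varepsilon\psi^*$, so that $U^*(y)=\varepsilon\psi(y/\varepsilon)$. The function $\psi^*$ is differentiable $\mu$-almost everywhere. Hence $\nabla U(\nabla\psi(z))=\varepsilon z$ for $m_\psi$-almost every $z$. Put $\eta=2\theta/\varepsilon$ and $\delta_\eta(z)=\psi(z+\eta)-\psi(z)$. Then
\begin{equation}\label{e:A}
A_U(\nabla\psi(z),\theta)=\frac\varepsilon2\big(\delta_\eta(z)+\delta_{-\eta}(z)\big).
\end{equation}
By convexity $\delta_\eta(z)\leq\ip\eta{\nabla\psi(z+\eta)}$ almost everywhere, and therefore
\[
\int e^{\varepsilon\delta_\eta(z)}e^{-\psi(z)}dz=\int e^{(1+\varepsilon)\delta_\eta(z)}e^{-\psi(z+\eta)}dz\leq\int e^{(1+\varepsilon)\ip\eta{\nabla\psi(z)}}e^{-\psi(z)}dz .
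\]
With $\beta=2+2/\varepsilon$ this says that $\ln\int e^{\varepsilon\delta_\eta}dm_\psi\leq\Lambda_\mu(\beta\theta)$. By \eqref{e:A} and the Cauchy--Schwarz inequality,
\[
L(\theta)\leq\tfrac12\big(\Lambda_\mu(\beta\theta)+\Lambda_\mu(-\beta\theta)\big)=\tfrac12\Lambda_{\ov\mu}(\beta\theta)\leq\Lambda_{\ov\mu}(\beta\theta).
\]
Thus $L^*\geq\Lambda^*_{\ov\mu}(\cdot/\beta)$.
\end{proof}

\begin{prop}\label{p:exist}
Let $\mu$ be a log-concave measure with compact support $K$ and let $0<\varepsilon\leq1/2$. After a suitable translation of $\mu$, there exists a convex lower semicontinuous function $\varphi$, infinite outside $K$ and with $\min\varphi=0$, such that
\begin{enumerate}
\item $N=\int e^{-\varepsilon\varphi}d\mu\geq e^{-C\varepsilon n}$;
\item $\mu_\varepsilon=N^{-1}e^{-\varepsilon\varphi}\mu$ is the moment measure of $\psi=\varphi^*$;
\item $\mu_\varepsilon$ is centered and $\varphi(0)\leq\int\varphi\,d\mu_\varepsilon\leq n$.
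\end{enumerate}
If $\mu$ is symmetric, no translation is needed and $\varphi$ can be chosen even.
\end{prop}

\begin{proof}
Let $\mathcal F$ be the class of lower semicontinuous functions $\varphi\colon\R^n\to(-\infty,\infty]$ which are infinite outside $K$ and finite on a set of positive volume. We maximize over $\mathcal F$ the functional
\[
J(\varphi)=S(\varphi)+\frac1\varepsilon\ln N(\varphi),\qquad N(\varphi)=\int e^{-\varepsilon\varphi}d\mu .
\]
Adding a constant to $\varphi$ does not change $J$, and replacing $\varphi$ by $\varphi^{**}$ does not decrease it. So it suffices to consider convex $\varphi$ with $\min\varphi=0$. For such $\varphi$, a homothety centered at a minimum point gives
\begin{equation}\label{e:scale}
\int e^{-\varphi}dx\geq s^n\int e^{-s\varphi}dx,\qquad0<s\leq1 .
\end{equation}
Write $\mu=e^{-V}dx$ and $M=\max e^{-V}$.

\textbf{Step 1.} (Existence of a maximizer.) By \eqref{e:scale} we have $\int e^{-\varphi}dx\geq\varepsilon^nN(\varphi)/M$. Proposition \ref{p:santalo} then gives
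\[
J(\varphi)\leq Cn+n\ln(1/\varepsilon)+\ln M+(1/\varepsilon-1)\ln N(\varphi).
\]
Since $N(\varphi)\leq1$, the functional $J$ is bounded above, and $N(\varphi_k)$ stays away from $0$ along a maximizing sequence $(\varphi_k)$.

The functions $\psi_k=\varphi_k^*$ vanish at $0$, and their subgradients lie in $K$. After passing to a subsequence, they converge locally uniformly to a convex Lipschitz function $\psi$. Put $\varphi=\psi^*$. This function is infinite outside $K$, its minimum is $-\psi(0)=0$, and $\varphi\leq\liminf\varphi_k$. By Fatou's lemma $N(\varphi)\geq\limsup N(\varphi_k)>0$, so $\varphi\in\mathcal F$.

Suppose that $\int e^{\ip az-\psi(z)}dz<\infty$. Then $\psi-\ip a\cdot\geq2$ on some sphere $\{|z|=R\}$. For large $k$, convexity gives $\psi_k(z)-\ip az\geq|z|/R$ outside this sphere. By dominated convergence, $\int e^{\ip az-\psi_k}dz\to\int e^{\ip az-\psi}dz$. Hence $S(\varphi)\geq\limsup S(\varphi_k)$, and $\varphi$ is a maximizer.

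\textbf{Step 2.} (First variation.) Let $u$ be bounded and continuous. Put $\psi_t=(\varphi+tu)^*$ and
\[
F_t(a)=\ln\int e^{\ip az-\psi_t(z)}dz .
\]
We have $|\psi_t-\psi|\leq|t|\sup|u|$. So all $F_t$ are finite exactly on the interior of $\{\varphi<\infty\}$, which is bounded, and there $F_t\to F_0$ uniformly as $t\to0$. They are lower semicontinuous on $\R^n$, and smooth and strictly convex where finite. Thus $F_t$ has a unique minimum point $a_t$, and $a_t\to a_0$. Translating $\mu$ and $\varphi$ together does not change $J$, so we may assume that $a_0=0$. Then $\nabla F_0(0)=0$, that is,
\begin{equation}\label{e:centered}
\int z\,dm_\psi(z)=0 .
\end{equation}

Suppose that $\psi$ is differentiable at $z$, and let $x_t\in K$ attain the supremum defining $\psi_t(z)$. The point $x_0=\nabla\psi(z)$ is the only maximizer for $t=0$, so $x_t\to x_0$. Also $tu(x_t)\leq\psi(z)-\psi_t(z)\leq tu(x_0)$. It follows that $(\psi-\psi_t)/t\to u(\nabla\psi)$ boundedly and almost everywhere.

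Let $m_t$ be the probability measure with density proportional to $e^{\ip{a_t}z-\psi(z)}$. Then $m_t\to m_\psi$ in total variation. By Jensen's inequality,
\[
S(\varphi+tu)-S(\varphi)\geq F_t(a_t)-F_0(a_t)\geq\int(\psi-\psi_t)\,dm_t=t\int u(\nabla\psi)\,dm_\psi+o(t).
\]
Consequently
\[
0\geq J(\varphi+tu)-J(\varphi)\geq t\Big(\int u(\nabla\psi)\,dm_\psi-\int u\,d\mu_\varepsilon\Big)+o(t).
\]
As $t$ may have either sign, Part 2 follows.

\textbf{Step 3.} (Estimates.) Integration by parts gives $\int\nabla\psi\,dm_\psi=0$ and $\int\ip z{\nabla\psi}dm_\psi=n$. So $\mu_\varepsilon$ is centered. By \eqref{e:centered} and Jensen's inequality,
\[
\varphi(0)\leq\int\varphi\,d\mu_\varepsilon=\int\big(\ip z{\nabla\psi(z)}-\psi(z)\big)dm_\psi(z)\leq n-\psi(0)=n .
\]
This is Part 3. It implies
\[
M\int e^{-\varphi}dx\geq\int e^{-\varphi}d\mu=N\int e^{-(1-\varepsilon)\varphi}d\mu_\varepsilon\geq Ne^{-n},
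\]
and Proposition \ref{p:santalo} yields
\[
J(\varphi)\leq Cn+\ln M+(1/\varepsilon-1)\ln N .
\]
We compare $\varphi$ with $\widetilde\varphi=V-\min V\in\mathcal F$. Here $\int e^{-\widetilde\varphi}dx=1/M$, and \eqref{e:scale} gives
\[
N(\widetilde\varphi)=M\int e^{-(1+\varepsilon)\widetilde\varphi}dx\geq(1+\varepsilon)^{-n}.
\]
By Proposition \ref{p:santalo}, $J(\widetilde\varphi)\geq\ln M-Cn$. Since $J(\varphi)\geq J(\widetilde\varphi)$ and $1/\varepsilon-1\geq1/(2\varepsilon)$, we get Part 1.

If $\mu$ is symmetric, we maximize over the even members of $\mathcal F$ and use even $u$. Then $a_t=0$ for all $t$. The measures $\mu_\varepsilon$ and $(\nabla\psi)_{\#}m_\psi$ are both symmetric, so even test functions suffice to identify them.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:measure}]
Condition $\mu$ on a closed ball centered at the origin whose measure is at least $e^{-\varepsilon n}$. Apply Proposition \ref{p:exist} to the conditioned measure. By Proposition \ref{p:moment}, the resulting measure $\mu_\varepsilon$ satisfies $\IC(2+2/\varepsilon)$. After the translation is undone, its density with respect to $\mu$ is log-concave and at most $e^{\varepsilon n}/N\leq e^{C\varepsilon n}$.
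\end{proof}

\subsection{IC for large convex subsets of convex bodies}

\begin{theo}\label{t:body}
Let $K\subset\R^n$ be a convex body and let $0<\varepsilon<1$. There exists a convex body $T\subset K$ such that $|T|\geq(1-\varepsilon)^n|K|$ and $\lambda_T$ satisfies $\IC(C/\varepsilon)$. If $K=-K$, one can take $T=-T$.
\end{theo}

We pass from measures to bodies through the following condition on a convex body $T$ and a number $b\geq1$: for every $p\geq2$ and all compact sets $A,B$,
\begin{equation}\label{e:cond}
\lambda_T(A),\lambda_T(B)\geq e^{-p}\quad\Longrightarrow\quad(B-A)\cap bZ_p(\ov{\lambda_T})\neq\emptyset .
\end{equation}
The first of the next two lemmas produces bodies satisfying \eqref{e:cond}, and the second shows that \eqref{e:cond} implies IC. In both proofs we write $\lambda=\lambda_T$ and $Z_p=Z_p(\ov\lambda)$, and we use Part 1 of Proposition \ref{p:facts} without further comment.

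\begin{lem}\label{l:radial}
Let $g\colon\R^n\to[0,1]$ be log-concave, with $0<\int g\,dx<\infty$ and $g(0)\geq e^{-n}$. Suppose that the probability measure $\mu$ with density proportional to $g$ is centered, satisfies $\int(-\ln g)\,d\mu\leq n$, and satisfies $\IC(\beta)$ with $\beta\geq1$. Then the convex body $T$ defined by
\[
\|x\|_T^{-n}=n\int_0^\infty g(rx)r^{n-1}dr
\]
has volume $\int g\,dx$ and satisfies \eqref{e:cond} with $b=C\beta$.
\end{lem}

\begin{proof}
The set $T$ is a convex body by Part 5 of Proposition \ref{p:facts}. Let $X$ have law $\mu$, and put $R=\|X\|_T$ and $\Theta=X/R$. Integration in polar coordinates shows that $|T|=\int g\,dx$, that $\Theta$ has the cone measure of $T$, and that given $\Theta$ the density of $R$ is $nr^{n-1}g(r\Theta)$. Let $\zeta\in[0,1]$ be independent of $X$, with $\zeta^n$ uniform. Then $Y=\zeta\Theta$ has law $\lambda$.

For $0\leq s\leq1$ we have $g(sx)\geq g(x)^sg(0)^{1-s}\geq g(x)e^{-n(1-s)}\geq s^ng(x)$. Inserting this in the definition of $T$ gives
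\begin{equation}\label{e:gauge}
\|x\|_T^n\,g(x)\leq2 .
\end{equation}

\textbf{Step 1.} We claim that for $2\leq q\leq n$
\begin{equation}\label{e:Zcomp}
Z_q(\lambda)\subset CZ_q,\qquad Z_q(\ov\mu)\subset CZ_q .
\end{equation}
The variables $\ip\theta X$ and $\ip\theta Y$ have the same sign. So by Part 4 of Proposition \ref{p:facts}, an independent copy $Y'$ of $Y$ satisfies $\E|\ip\theta{Y-Y'}|^q\geq e^{-1}\E|\ip\theta Y|^q$. This is the first inclusion.

Let $r_0=2e^2$. By \eqref{e:gauge}, $g(r_0\Theta)\leq e^{-2n}\leq e^{-n}g(0)$. Log-concavity gives $g(r\Theta)\leq e^{-nr/r_0}$ for $r\geq r_0$. Hence
\[
\E(R^n\,|\,\Theta)\leq r_0^n+\int_0^\infty nr^{2n-1}e^{-nr/r_0}dr\leq C^n .
\]
Since $\E\zeta^q\geq1/2$, we get $Z_q(\ov\mu)\subset2Z_q(\mu)\subset CZ_q(\lambda)$, and the second inclusion follows.

\textbf{Step 2.} Put $I=-\ln g(X)$ and $\kappa=e^{\E I/n}\in[1,e]$. We claim that for $2\leq q\leq n$
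\begin{equation}\label{e:close}
\PP(X-\kappa Y\in C_1Z_q)\geq1-4e^{-q}.
\end{equation}
By Part 3 of Proposition \ref{p:facts}, $|I-\E I|\leq s:=C\sqrt{nq}$ outside an event of probability at most $e^{-q}$. By \eqref{e:gauge}, $R^n\leq2e^I$. The density of $X$ is $g/|T|$ and $|rT|=r^n|T|$, so
\[
\PP\big(R^n\leq e^{\E I-s-q},\ I\geq\E I-s\big)\leq e^{-q}.
\]
Also $\PP(\zeta<e^{-q/n})=e^{-q}$. Outside these three events we have $|\ln(R/(\kappa\zeta))|\leq C\sqrt{q/n}$, and hence $|R/\zeta-\kappa|\leq C\sqrt{q/n}$. Part 2 of Proposition \ref{p:facts} and Markov's inequality give $Y\in C\sqrt{n/q}\,Z_q(\lambda)$ outside a fourth event of probability at most $e^{-q}$. Since $X-\kappa Y=(R/\zeta-\kappa)Y$, the claim follows from \eqref{e:Zcomp}.

\textbf{Step 3.} Let $p\geq2$, $q=3p$ and $\lambda(A),\lambda(B)\geq e^{-p}$.

Suppose first that $q\leq n$. By \eqref{e:close}, the sets $\kappa A+C_1Z_q$ and $\kappa B+C_1Z_q$ have $\mu$-measure at least $e^{-p}/2$. As $e^{-2p}/4>e^{-q}$, \eqref{e:twosets} shows that they contain points whose difference lies in
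\[
\beta\{\Lambda^*_{\ov\mu}\leq q\}\subset C\beta Z_q(\ov\mu)\subset C\beta Z_q .
\]
Thus $B-A$ meets $C\beta Z_q\subset C\beta Z_p$.

Now suppose that $q>n$, and let $\omega$ be the oscillation of $\ip\theta\cdot$ on $T$. Consider the homothetic copies of $T$ with ratio $1/4$, centered at a maximum point and at a minimum point of $\ip\theta\cdot$. They show that $\PP(\ip\theta{Y-Y'}\geq\omega/2)\geq16^{-n}$. Hence $T-T\subset32Z_q\subset CZ_p$. Both $A$ and $B$ meet $T$, so \eqref{e:cond} holds in this case too.
\end{proof}

\begin{lem}\label{l:upgrade}
If a convex body $T$ satisfies \eqref{e:cond}, then $\lambda_T$ satisfies $\IC(Cb)$.
\end{lem}

This is a variant of the equivalence between IC and concentration in \cite{LW}, from which the last step of the proof is adapted.

\begin{proof}
\textbf{Step 1.} We show that if $A\subset T$ is compact, $\lambda(A)=e^{-q}$ and $q\geq2p\geq4$, then
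\begin{equation}\label{e:grow}
\lambda(A+CbZ_p)\geq e^p\lambda(A).
\end{equation}
Let $D=2bZ_{2q}$. Consider the nonnegative measures on $\{(x,y)\in A\times T:y-x\in D\}$ whose marginals are at most $\lambda(\cdot|A)$ and $\lambda$. By compactness one of them has maximal mass.

Suppose that this mass is less than $1/2$. Let $\alpha$ and $\alpha'$ be what remains of $\lambda(\cdot|A)$ and $\lambda$ after the marginals are subtracted. Their supports have $\lambda$-measure at least $e^{-q}/2\geq e^{-2q}$. By \eqref{e:cond}, these supports contain points $x$ and $y$ with $y-x$ in the interior of $D$. We could then add the restriction of $\alpha\otimes\alpha'$ to a small neighbourhood of $(x,y)$, contradicting maximality. So the mass is at least $1/2$. Normalizing, we obtain probability measures $\rho_0\leq2\lambda(\cdot|A)$ and $\rho_1\leq2\lambda$ which have a coupling with displacement in $D$.

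Let $\chi_0\geq0$ be a smooth even convex function with bounded Hessian, vanishing on $D$ and positive outside $2D$. It can be obtained by mollifying the squared distance to $\frac32D$. Let $(\xi_0^k,\xi_1^k)$ be the optimal coupling of $\rho_0$ and $\rho_1$ for the cost $|\cdot|^2+k\chi_0$. Comparison with the coupling just constructed shows that $\E\chi_0(\xi_1^k-\xi_0^k)\to0$. Hence a weak limit point $(\xi_0,\xi_1)$ satisfies $\xi_1-\xi_0\in2D$ almost surely, and the law $\rho_r$ of $(1-r)\xi_0+r\xi_1$ is supported in $A+2rD$. By Proposition \ref{p:disp} and the lower semicontinuity of relative entropy,
\[
-\ln\lambda(A+2rD)\leq H(\rho_r|\lambda)\leq(1-r)H(\rho_0|\lambda)+rH(\rho_1|\lambda)\leq(1-r)q+\ln2 .
\]
For $r=2p/q$ we have $2rD\subset CbZ_p$, and \eqref{e:grow} follows.

\textbf{Step 2.} Put $E_t=C_2btZ_2$ for $0<t<2$ and $E_t=C_2bZ_t$ for $t\geq2$. We claim that if $C_2$ is large enough, then for compact $A$
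\begin{equation}\label{e:iso}
\lambda(A)=\nu(-\infty,x]\quad\Longrightarrow\quad\lambda(A+E_t)\geq\nu(-\infty,x+t].
\end{equation}
For $t<2$ we use Part 6 of Proposition \ref{p:facts}. Its hypothesis holds with $\mathcal E=CbZ_2$, by \eqref{e:cond} and the inclusion $Z_p\subset CpZ_2$.

For $t\geq2$, let $A,B\subset T$ be compact sets with $(B-A)\cap E_t=\emptyset$, $\lambda(A)=\nu(-\infty,x]$ and $\lambda(B)=\nu[y,\infty)$. By inner regularity it is enough to prove that $y-x\geq t$. This assertion is symmetric in $A$ and $B$, so we may assume that $\lambda(A)\leq\lambda(B)$. As $bZ_{2t}\subset E_t$, condition \eqref{e:cond} forces $\lambda(A)<e^{-2t}$. Then \eqref{e:grow} gives
\[
\nu(-\infty,y]=1-\lambda(B)\geq e^t\lambda(A)=\tfrac12e^{x+t}\geq\nu(-\infty,x+t].
\]

\textbf{Step 3.} Let $w$ be the cost from Proposition \ref{p:exp} and let $W=\Lambda^*_{\ov\lambda}(\cdot/(C_3b))$. If $C_3$ is large enough, then $W\leq w(t)$ on $E_t$ for every $t>0$. For $t\geq2$ this follows from $cZ_t\subset\{\Lambda^*_{\ov\lambda}\leq t\}$ and convexity. For $t<2$, note that symmetry and Jensen's inequality give
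\[
\Lambda_{\ov\lambda}(\theta)\geq\ln\cosh\Big(\Big(\int\ip\theta x^2d\ov\lambda(x)\Big)^{1/2}\Big).
\]
Hence $\Lambda^*_{\ov\lambda}\leq(\ln\cosh)^*(s)\leq s^2$ on $sZ_2$ for $0\leq s\leq1$, which suffices.

For a bounded function $f$, let $f^\sharp(x)=\inf\{s:\lambda(f\leq s)\geq\nu(-\infty,x]\}$. This function is nondecreasing, and its law under $\nu$ is the law of $f$ under $\lambda$. If $x<y$, then
\[
f\ic W\leq f^\sharp(x)+w(y-x)\quad\text{on }\{f\leq f^\sharp(x)\}+E_{y-x}.
\]
By \eqref{e:iso} and inner regularity, this set has measure at least $\nu(-\infty,y]$. Thus $(f\ic W)^\sharp(y)\leq f^\sharp(x)+w(y-x)$. The same inequality holds for $x\geq y$, because $f\ic W\leq f$. So $(f\ic W)^\sharp\leq f^\sharp\ic w$, and Proposition \ref{p:exp} gives
\[
\int e^{f\ic W}d\lambda\int e^{-f}d\lambda\leq\int e^{f^\sharp\ic w}d\nu\int e^{-f^\sharp}d\nu\leq1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:body}]
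Apply Proposition \ref{p:exist} to $\lambda_K$ with parameter $\delta=c\varepsilon\leq1/2$, translating $K$ as required there. The function $g=e^{-\delta\varphi}$ is log-concave and $0\leq g\leq\mathbf 1_K$. If $c$ is small enough, then
\[
\int g\,dx\geq e^{-C\delta n}|K|\geq(1-\varepsilon)^n|K| .
\]
By Part 3 of Proposition \ref{p:exist} and by Proposition \ref{p:moment}, $g$ satisfies the assumptions of Lemma \ref{l:radial} with $\beta=2+2/\delta$. Let $T$ be the body defined in that Lemma, so that $|T|=\int g\,dx$. From $g\leq\mathbf 1_K$ we get $\|\cdot\|_T\geq\|\cdot\|_K$, that is, $T\subset K$. By Lemma \ref{l:upgrade}, $\lambda_T$ satisfies $\IC(C/\varepsilon)$. If $K=-K$, then $g$ can be taken even, and so $T=-T$.
\end{proof}

\end{document}
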